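\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EG}{\mathbb E_{\mathcal G}}
\newcommand{\D}{\mathrm D}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cO}{\mathcal O}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\Bp}{B_{\mathrm{pop}}}
\newcommand{\Cp}{C_{\mathrm{pop}}}
\newcommand{\heading}[1]{\par\medskip\noindent\textbf{#1}\enspace\ignorespaces}

\title{A Short Proof of Finite-Particle Tracking for\\
Hessian-Guided Perturbed Wasserstein Gradient Flows}
\author{Claude}
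\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kawata, Nitanda and Suzuki proved that $N$ interacting particles track a
Hessian-guided perturbed Wasserstein gradient flow over horizons that grow with
$N$, with an error governed by the curvature along a reference path. We give a
short, elementary proof of their theorem, with the same hypotheses, coupling,
rates and horizon. We let the constants in every estimate be random and ask only
that their moments grow slowly with $N$. Such constants are stable under
conditional expectation, which makes localization events, clipping and
exponential concentration inequalities unnecessary. One sampling estimate
controls both the drift and the jump covariance, and the resulting differential
inequality is solved without a first-exit argument. The high-probability event
appears only in the last step, from Markov's inequality for a single random
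variable.
\end{abstract}

\section{Introduction}

Consider the problem of minimizing a nonconvex functional $F$ of a probability
measure on $\R^d$. The Wasserstein gradient flow
\begin{equation}\label{eq:wgf}
 \partial_t\mu_t=\nabla\cdot\bigl(\mu_t\nabla_WF(\mu_t,\cdot)\bigr)
\end{equation}
can stall at a saddle point. The perturbed flow (PWGF) of \citet{yks} escapes by
occasionally transporting $\mu_t$ along a Gaussian vector field whose covariance
is built from the Hessian of $F$. In practice, $N$ particles stand in for
$\mu_t$ in both the drift and the covariance.

\citet[Theorem~3.1]{kns} bound the resulting error over polynomially long
horizons. Two features of the model make their proof long. The coefficients are
unbounded. Moreover, the law $\mu_t$ is itself random, so that independence is
only conditional, whereas the assumed moment bounds are unconditional. Their
argument builds good events on which all coefficients have deterministic bounds,
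and it runs through more than thirty lemmas. This raises a question:
\begin{center}
\emph{Can the tracking bound be proved as if the coefficients were bounded?}
\end{center}
It can, provided that the bounds are allowed to be random.

\heading{Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Random constants in place of localization.}
Call $Z\ge0$ tame if $\E Z^q=O(N)$ for every $q$. Tameness survives products,
conditional expectations and maxima over particles and grid times. All our
estimates therefore hold almost surely with tame constants. Nothing is
truncated, so there is no bias to estimate and no failure probability to
apportion.
\item \textbf{One residual and one expansion.}
The drift and the jump covariance depend on the measure only through the mean of
one Hilbert-space-valued feature. A single moment computation bounds its
sampling error. Between jumps, a Taylor expansion in feature space produces the
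sampled Hessian directly.
\item \textbf{A pathwise bound without stopping.}
An integrating factor absorbs the quadratic error term. This gives an
almost-sure bound (Theorem~\ref{thm:path}), from which the tracking theorem
follows by Markov's inequality.
\end{enumerate}

\heading{Relation to prior work.}
The closest work is \citet{kns}, which to our knowledge contains the only
earlier proof. The theorem and the coupling are theirs. We also keep their
division into flow and jump errors, their factorization of the Hessian through
the features, and their use of the square-root inequality of \citet{ps}.
Comparison with independent reference particles is classical \citep{sznitman}.
For neural networks without jumps, \citet{gwb} and \citet{gb} linearize around
such particles to reach long horizons. Unbounded coefficients are often handled
by truncation or stopping, as in \citet{erny} and \citet{vaes}. Our substitute
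is borrowed from random matrix theory: tameness is a moment form of the
stochastic domination of \citet[Definition~2.4 and Lemma~3.6]{eky}. The moment
bound for sums is of the type due to \citet{mz}, and the treatment of the
quadratic term follows the idea of \citet{bihari}. None of these tools is new.
The contribution is the proof that they yield together, and each is proved below
in the form needed.

\heading{Scope.}
We treat the general tracking theorem. The examples and the
matrix-factorization geometry of \citet{kns} are separate results and are not
revisited. No lemma of that paper is used.

\section{The coupled dynamics}

This section recalls the systems to which the theorem applies. For
$\mathbf x\in(\R^d)^N$ put $\rho_{\mathbf x}=N^{-1}\sum_i\delta_{x^i}$.
Operators carry the operator norm unless the Hilbert--Schmidt (Frobenius) norm
$\|\cdot\|_{\HS}$ is indicated.

\subsection{Population, reference and interacting particles}

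Fix jump times $0<t_1<\dots<t_n\le T$ and amplitudes $\eta_\ell\ge0$. Both
particle systems start at $X_0^i=Y_0^i=U_i$, where $U_1,\dots,U_N$ are i.i.d.\
with law $\mu_0$. Away from the jump times, $\mu_t$ solves \eqref{eq:wgf} and
\begin{equation}\label{eq:odes}
 \dot X_t^i=-\nabla_WF(\rho_{\bX_t},X_t^i),\qquad
 \dot Y_t^i=-\nabla_WF(\mu_t,Y_t^i).
\end{equation}
At time $t_\ell$, a fresh random input, called an innovation, generates a vector
field $\xi_\ell$. Given the full pre-jump history $\mathcal H_{\ell-}$, this
field is centered Gaussian with covariance $K_{\mu_{t_\ell-}}$, where
\[
 K_\nu(x,y)=\int\nabla_W^2F(\nu;x,z)\,\nabla_W^2F(\nu;z,y)\,\nu(dz).
\]
The map $\mathrm{Id}+\eta_\ell\xi_\ell$ is then applied to $\mu_{t_\ell-}$ and
to each $Y^i_{t_\ell-}$. The tracking error is
\[
 r_t=\Bigl(\frac1N\sum_{i=1}^N\|X_t^i-Y_t^i\|^2\Bigr)^{1/2}.
\]

\subsection{The coupling at a jump}\label{sec:coupling}

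With all states evaluated at $t_\ell-$, define the symmetric $Nd\times Nd$
matrices
\[
 M_X=\bigl[N^{-1/2}\nabla_W^2F(\rho_{\bX};X^i,X^j)\bigr]_{i,j},\qquad
 \Cp=\bigl[K_\mu(Y^i,Y^j)\bigr]_{i,j},
\]
and define $M_Y$ like $M_X$. Let $Q=\operatorname{sign}(M_Y)$, with the
convention $\operatorname{sign}(0)=1$. Then $Q$ is orthogonal and $M_Y=|M_Y|Q$.
Put $\Bp=\Cp^{1/2}Q$ and $\boldsymbol\xi=(\xi_\ell(Y^i))_i$, take an independent
$h_\ell\sim N(0,I_{Nd})$, and set
\[
 g_\ell=\Bp^\dagger\boldsymbol\xi+(I-\Bp^\dagger\Bp)h_\ell ,
\]
where $\dagger$ is the pseudoinverse. Given $\mathcal H_{\ell-}$, we have
$\boldsymbol\xi\sim N(0,\Bp\Bp^\top)$. The two summands of $g_\ell$ are thus
independent Gaussians whose covariances are complementary orthogonal
projections. Also $\Bp g_\ell=\boldsymbol\xi$ almost surely, because
$\boldsymbol\xi$ lies in the range of $\Bp$. The interacting particles are
driven by the same vector, so that
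\begin{equation}\label{eq:jumps}
 \bX_{t_\ell}=\bX_{t_\ell-}+\eta_\ell M_Xg_\ell,\qquad
 \bY_{t_\ell}=\bY_{t_\ell-}+\eta_\ell\Bp g_\ell,\qquad
 g_\ell\mid\mathcal H_{\ell-}\sim N(0,I_{Nd}).
\end{equation}
Since $M_X^2=[K_{\rho_{\bX}}(X^i,X^j)]_{i,j}$, the system $\bX$ is the particle
version of PWGF.

\section{Tracking bounds}

\subsection{Curvature responses}

\begin{definition}[Sampled curvature and responses]
Let $\kappa_t$ be the least eigenvalue of
\[
 \mathrm H_t=\Bigl[\tfrac1N\nabla_W^2F(\mu_t;Y_t^i,Y_t^j)
      +\mathbf 1_{\{i=j\}}\nabla_x\nabla_WF(\mu_t,Y_t^i)\Bigr]_{i,j}.
\]
The responses to continuous forcing and to jumps are
\[
 \mathfrak C_t=\int_0^te^{-\int_s^t\kappa_u\,du}\,ds,\qquad
 \mathfrak J_t=\sum_{\ell:\,t_\ell\le t}\eta_\ell\,e^{-\int_{t_\ell}^t\kappa_u\,du}.
\]
\end{definition}

\subsection{Main theorem}

The hypotheses are listed in Section~\ref{sec:assumptions}. We call the
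dimension $d$ and the constants appearing there the \emph{fixed parameters}.

\begin{theorem}[{\citealp[Theorem~3.1]{kns}}]\label{thm:main}
Let Assumptions~\ref{as:F}--\ref{as:pop} hold. Fix $\upsilon\ge0$ and
$\zeta,C_p>0$ with $\upsilon+\zeta<1/4$. For $T\le N^{1/4-\upsilon-\zeta}$ and
$N^{-C_p}\le p<1$, there is an event $\Omega_p$ with
$\mathbb P(\Omega_p)\ge1-p$ and the following property. Let $\varepsilon>0$ and
let $N$ be sufficiently large. At every outcome in $\Omega_p$ for which $\kappa$
is integrable on $[0,T]$ and
\begin{equation}\label{eq:controlled}
 \sup_{t\le T}\mathfrak C_t\le C_0N^\upsilon(1+T),\qquad
 \sup_{t\le T}\mathfrak J_t\le C_0N^\upsilon,
\end{equation}
we have, for all $t\in[0,T]$,
\begin{multline}\label{eq:main}
 r_t\vee|F(\rho_{\bX_t})-F(\mu_t)|\\
 \le C_\varepsilon\Bigl(\frac{N(e+T)}p\Bigr)^{\varepsilon}
 \Bigl[(N^{-1/2}+T/N)(1+\mathfrak C_t)+(N^{-1/4}+\sqrt{T/N})\,\mathfrak J_t\Bigr].
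\end{multline}
The constant $C_\varepsilon$ and the threshold for $N$ depend only on
$\varepsilon,\upsilon,\zeta,C_p$ and the fixed parameters.
\end{theorem}

We deduce this from a statement that involves neither $p$ nor $\varepsilon$.

\begin{definition}[Tame variables]
A random variable $Z\ge0$, which may depend on $N$, $T$ and the schedule, is
\emph{tame} if
\[
 \E Z^q\le\beta_qN\qquad\text{for every integer }q\ge1,
\]
where $\beta_q$ depends only on $q$ and the fixed parameters.
\end{definition}

\begin{theorem}[Pathwise tracking]\label{thm:path}
Let Assumptions~\ref{as:F}--\ref{as:pop} hold with $T\le N$, and put
\[
 b_t=N^{-1/2}\mathfrak C_t+N^{-1/4}\mathfrak J_t .
\]
There is a tame $\Lambda$ such that, almost surely, $\kappa$ is integrable and
every $t\le T$ with $\Lambda\int_0^tb_s\,ds\le1$ satisfies
\[
 r_t\le\Lambda b_t,\qquad
 |F(\rho_{\bX_t})-F(\mu_t)|\le\Lambda\,(b_t+N^{-1/2}).
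\]
\end{theorem}

\heading{The horizon is set by the integrated error.}
The function $b_t$ is the error predicted by the linearized dynamics. By
Theorem~\ref{thm:path}, this prediction is an upper bound, up to a tame factor,
for as long as its time integral stays small. Condition \eqref{eq:controlled}
and the exponent $1/4-\upsilon-\zeta$ serve only to make that integral
$O(N^{-\zeta})$.

\section{Assumptions and proof overview}

\subsection{Technical assumptions}\label{sec:assumptions}

The following restates what we use of Assumptions~5.1--5.3 of \citet{kns} and of
the definitions to which they refer.

\begin{assumption}[Moment structure]\label{as:F}
Fix $\alpha\in(0,2]$, $c_a,c_{\rm gr},C_\phi>0$, $\kappa_{\rm gr}\ge0$ and
$\kappa_{\rm dec}>\max\{1,\kappa_{\rm gr}\}$. For $m\ge1$ put
$a_m=\exp(-c_am^{\kappa_{\rm dec}})$ and
$c_m=C_\phi m\exp(c_{\rm gr}m^{\kappa_{\rm gr}})$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
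\item The features $\phi_m$ map $\R^d$ into Hilbert spaces $\mathsf H_m$, are
three times differentiable, and satisfy
$\|\D^k\phi_m(x)\|\le c_m(1+\|x\|^{(m-k)_+})$ for $0\le k\le3$.
\item Let $\mathsf H$ be the Hilbert space of sequences with
$\|h\|^2=\sum_ma_m^2\|h_m\|^2<\infty$. Put $\Phi=(\phi_m)_m$ and
$\theta(\nu)=\int\Phi\,d\nu$. Let $\mathcal P_\alpha$ be the set of laws with
$\sup_{q\ge1}q^{-1/\alpha}(\int\|x\|^q\,d\nu)^{1/q}<\infty$. Then
$F(\nu)=G(\theta(\nu))$, where $G$ is $C^3$ on an open subset of $\mathsf H$
containing $\mathcal V=\theta(\mathcal P_\alpha)$. The quantities
$\sup\|\D^3G\|$, $\|\nabla G(\Phi(0))\|$ and $\|\nabla^2G(\Phi(0))\|$ are
bounded by a fixed constant.
\end{enumerate}
\end{assumption}

The set $\mathcal V$ is convex because $\mathcal P_\alpha$ is. The first
variation of $F$ is $\langle\nabla G(\theta(\nu)),\Phi(x)\rangle$, so the chain
rule gives
\begin{equation}\label{eq:chain}
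 \nabla_WF(\nu,x)=\D\Phi(x)^*\nabla G(\theta(\nu)),\qquad
 \nabla_W^2F(\nu;x,y)=\D\Phi(x)^*\nabla^2G(\theta(\nu))\D\Phi(y).
\end{equation}

\begin{assumption}[Particle regularity]\label{as:paths}
There are constants $K_0,B,A_{\rm sp}$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item $\|X_t^1\|_{L^q}\vee\|Y_t^1\|_{L^q}\le K_0q^{1/\alpha}$ for all $t\le T$
and $q\ge1$;
\item almost surely, every $X^i$ and $Y^i$ is $B$-Lipschitz on each
$[s,t]\subset[0,T]$ for which $(s,t]$ contains no jump time;
\item almost surely, $N^{-1}\sum_i\|X_t^i-Y_t^i\|^3\le A_{\rm sp}r_t^3$ for all
$t\le T$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Schedule and population randomness]\label{as:pop}
The law $\mu_0$ and the schedule are deterministic, with $n\le L_0$ and
$\eta_\ell\le C_0$. The innovations, the $U_i$ and the $h_\ell$ are independent,
and the jumps are coupled as in Section~\ref{sec:coupling}. The population flow
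is realized by characteristics: $Y_t^i=\mathcal T_t(U_i)$ and
$\mu_t=(\mathcal T_t)_\#\mu_0$ for measurable maps $\mathcal T_t$ determined by
the innovations, and likewise at left limits.
\end{assumption}

Let $\mathcal G$ be the $\sigma$-field of the innovations, and let $\EG$ denote
integration over the $U_i$ and $h_\ell$ with the innovations frozen. Given
$\mathcal G$, the paths $Y^i$ are i.i.d., and $\int f\,d\mu_t=\EG f(Y_t^1)$ at
all times and left limits.

\subsection{Proof sketch}

Put $\delta=N^{-1/2}$. The derivatives of $\Phi$ and $G$ met along the
trajectories have a tame bound, and the sampling error of the reference
particles is a tame multiple of $\delta$. Computing as in the bounded case, we
find a tame $Z\ge1$ such that, almost surely,
\begin{equation}\label{eq:three}
\begin{aligned}
 \dot r_t&\le-\kappa_tr_t+Z(r_t^2+\delta)&&\text{for almost every }t,\\
 r_{t_\ell}&\le Z\bigl(r_{t_\ell-}+\eta_\ell\sqrt\delta\bigr)&&\text{for every }\ell,\\
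 |F(\rho_{\bX_t})-F(\mu_t)|&\le Z(r_t+\delta)&&\text{for every }t.
\end{aligned}
\end{equation}
A deterministic comparison with $b_t$ then gives Theorem~\ref{thm:path} with
$\Lambda=2Z^{L_0+2}$. Appendix~\ref{app} contains the complete argument, in four
lemmas and a closing computation. Table~\ref{tab} shows what each part replaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.15\linewidth}p{0.43\linewidth}p{0.31\linewidth}}
\toprule
Task & \citet[Appendix A]{kns} & This proof\\
\midrule
Unbounded coefficients & Conditional exponential-moment event, radius event,
and growth estimates in both scales & One tame bound and Jensen's
inequality\\[3pt]
Sampling & Two residuals, each with clipping, a bias estimate and McDiarmid's
inequality & One residual and one moment expansion\\[3pt]
Flow & Interpolated block Hessians, with separate measure and position errors &
Taylor's formula in $\mathsf H$\\[3pt]
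Closure & First-exit argument and a union bound over five kinds of event &
An integrating factor and Markov's inequality\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\section{Conclusion}

The tracking theorem allows a loss of $N^\varepsilon$ and asks only for
polynomially small failure probability. Moment bounds suffice at this precision,
and they pass through conditioning at no cost. What remains is the pathwise
calculation \eqref{eq:three}.

\heading{Limitations and future directions.}
The cubic condition in Assumption~\ref{as:paths}(iii) and the prescribed
schedule remain hypotheses. The former is used once, in \eqref{eq:taylor}. The
exponent $1/4$ in the jump error comes only from \eqref{eq:ps}, and we do not
address whether it is optimal.

\appendix
\section{The Comparison Argument with Random Constants}\label{app}

\paragraph{Notation.}
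Throughout, Assumptions~\ref{as:F}--\ref{as:pop} hold, $T\le N$, and
$\delta=N^{-1/2}$. We write $x_t=\cO(y_t)$ if there is a single tame $Z$ such
that, almost surely, $\|x_t\|\le Zy_t$ at all times and left limits under
consideration.

\subsection{Rules for tame variables}

\begin{lemma}[Closure properties]\label{lem:tame}
The following variables are tame:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item the sum or product of two tame variables, and any conditional expectation
of one;
\item the maximum of at most $CN^3$ tame variables with common constants
$\beta_q$, for fixed $C$;
\item $\sqrt N\,\|N^{-1}\sum_iV_i-\EG V_1\|$, if $V_1,\dots,V_N$ take values in
a Hilbert space, are i.i.d.\ given $\mathcal G$, and $\|V_1\|$ is tame;
\item $\|Sg\|/\|S\|_{\HS}$, with $0/0=0$, if $S$ is a random matrix and $g$ is
standard Gaussian given $S$.
\end{enumerate}
The resulting constants depend only on those of the inputs and on $C$.
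\end{lemma}

\begin{proof}
For (i), use $(Z+Z')^q\le2^q(Z^q+Z'^q)$, $(ZZ')^q\le Z^{2q}+Z'^{2q}$ and
Jensen's inequality. For (ii),
\[
 \E\max_kZ_k^q\le\Bigl(\sum_k\E Z_k^{4q}\Bigr)^{1/4}\le(C\beta_{4q})^{1/4}N .
\]
In (iii) and (iv) even moments suffice, since $Z^q\le1+Z^{2q}$.

For (iii), put $\bar V_i=V_i-\EG V_i$, whose norm is tame by (i). Expand
$\|\sum_i\bar V_i\|^{2q}$ into the terms
$\prod_{j=1}^q\langle\bar V_{i_{2j-1}},\bar V_{i_{2j}}\rangle$. If an index
occurs exactly once, the term has mean zero by conditional independence. Every
other term uses at most $q$ distinct indices, so there are at most $N^qq^{2q}$
of them. H\"older's inequality then gives
\[
 \E\Bigl\|N^{-1/2}\sum_i\bar V_i\Bigr\|^{2q}\le q^{2q}\,\E\|\bar V_1\|^{2q}.
\]

For (iv), condition on $S\ne0$. By the singular value decomposition, the squared
ratio is a convex combination of squares of standard normals. Its $q$th moment
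is at most $(2q-1)!!$ by Jensen's inequality.
\end{proof}

By (i), the symbol $\cO$ obeys the usual rules for sums and products.

\subsection{Coefficient bounds and the sampling error}

Put $\Sigma(\nu)=\int\D\Phi(x)\D\Phi(x)^*\,\nu(dx)$, an operator on $\mathsf H$.

\begin{lemma}[Uniform random bounds]\label{lem:bounds}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item The map $\Phi$ is three times differentiable. There is a tame $W$ such
that, almost surely, $\|\D^k\Phi\|\le W$ for $0\le k\le3$ on a centered ball
that contains all particles at all times.
\item Almost surely, $\mu_t\in\mathcal P_\alpha$ at all times and left limits.
\item $\theta(\rho_{\bY_t})-\theta(\mu_t)=\cO(\delta)$ and
$\Sigma(\rho_{\bY_t})-\Sigma(\mu_t)=\cO(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: an envelope with all moments.}
Let $w(s)=\sum_ma_mc_m(2+s^m)$. If a random variable $\varrho\ge0$ satisfies
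$\|\varrho\|_{L^q}\le Kq^{1/\alpha}$ for all $q\ge1$, Minkowski's inequality
gives
\begin{equation}\label{eq:w}
 \|w(\varrho)\|_{L^q}\le\sum_ma_mc_m\bigl(2+K^m(mq)^{m/\alpha}\bigr)<\infty .
\end{equation}
The series converges because the logarithm of its $m$th term is at most
$-c_am^{\kappa_{\rm dec}}+O(m^{\kappa_{\rm gr}}+m\log m)$. In particular $w$ is
finite. Hence the series of the coordinates of $\Phi$ and its first three
termwise derivatives converge in $\mathsf H$, uniformly on balls. So $\Phi$ is
three times differentiable, with $\|\D^k\Phi(x)\|\le w(\|x\|)$ for $0\le k\le3$.
By \eqref{eq:w}, $\theta$ and $\Sigma$ are well defined on $\mathcal P_\alpha$.

\heading{Step 2: all particles and all times.}
Let $\mathcal S$ consist of the jump times and the multiples of $1/N$ in
$[0,T]$, so that $|\mathcal S|\le(L_0+2)N^2$. Let $\underline t$ be the last
point of $\mathcal S$ not after $t$; for a left limit, take the last point
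strictly before. No particle moves by more than $B/N$ between $\underline t$ and
$t$. All particles therefore stay in the centered ball of radius
\[
 R=B+\max_{i\le N,\ s\in\mathcal S}\bigl(\|X_s^i\|\vee\|Y_s^i\|\bigr).
\]
Assumption~\ref{as:paths}(i) holds for every index $i$. Indeed, the $Y^i$ are
identically distributed, and $\bX_t$ is exchangeable because its initial law,
its locally Lipschitz drift and its jump law $N(0,\eta_\ell^2M_X^2)$ all respect
permutations. Since $w$ is increasing, $W=w(R)$ is the maximum of
$2N|\mathcal S|$ variables that satisfy \eqref{eq:w} with $K=B+K_0$.
Lemma~\ref{lem:tame}(ii) proves (i).

Next, $\|R\|_{L^q}\le K'q^{1/\alpha}$ with $K'=B+2N|\mathcal S|K_0$. The series
$\sum_{q=1}^\infty(2K'q^{1/\alpha})^{-q}\,\EG R^q$ has mean at most one, so its
terms are almost surely bounded. As $\int\|x\|^q\,d\mu_t\le\EG R^q$, this proves
(ii). The size of $K'$ plays no role.

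\heading{Step 3: one residual.}
Let $\Psi=(\Phi,\D\Phi\,\D\Phi^*)$, with values in the Hilbert space
$\mathsf H\oplus\HS(\mathsf H)$. On the ball of radius $R$, its norm and its
Lipschitz constant are at most the tame variable $W'=W+2\sqrt d\,W^2$. Both
differences in (iii) are bounded in norm by
\[
 \Gamma_t=\Bigl\|\frac1N\sum_i\Psi(Y_t^i)-\EG\Psi(Y_t^1)\Bigr\| .
\]
Comparing $t$ with $\underline t$ gives
\[
 \Gamma_t\le\max_{s\in\mathcal S}\Gamma_s+\frac BN\,(W'+\EG W').
\]
The first term is $\cO(\delta)$ by Lemma~\ref{lem:tame}(iii) and (ii), and the
second by Lemma~\ref{lem:tame}(i).
\end{proof}

We now suppress the time index. Write $\theta,\theta_X,\theta_Y$ for the moment
vectors of $\mu,\rho_{\bX},\rho_{\bY}$, and $A,A_X,A_Y$ for the values of
$\nabla^2G$ at these points. The three vectors have norm at most $W+\EG W$. They
lie in the convex set $\mathcal V$, on which $\D^3G$ is bounded. Integrating
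along segments from $\Phi(0)\in\mathcal V$ shows that $\nabla^2G$ and $\nabla G$
are $\cO(1)$ on their convex hull. Since $\|\theta_X-\theta_Y\|\le Wr$ and
$\theta_Y-\theta=\cO(\delta)$, it follows that
\begin{equation}\label{eq:basic}
 A_X-A_Y=\cO(r),\qquad A_Y-A=\cO(\delta),\qquad
 F(\rho_{\bX})-F(\mu)=\cO(r+\delta).
\end{equation}

\subsection{The error between jumps}

\begin{lemma}[Flow inequality]\label{lem:flow}
We have $\kappa=\cO(1)$, and $\dot r\le-\kappa r+\cO(r^2+\delta)$ at almost
every time.
\end{lemma}

\begin{proof}
\textbf{Step 1: the sampled Hessian in feature space.}
Put $\Delta^i=X^i-Y^i$ and define three vectors of $\mathsf H$:
\[
 u=\frac1N\sum_i\D\Phi(Y^i)\Delta^i,\qquad
 u_X=\frac1N\sum_i\D\Phi(X^i)\Delta^i,\qquad
 v=\frac1N\sum_i\D^2\Phi(Y^i)[\Delta^i,\Delta^i].
\]
By \eqref{eq:chain},
\begin{equation}\label{eq:form}
 \langle Au,u\rangle+\langle\nabla G(\theta),v\rangle
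 =N^{-1}\langle\Delta,\mathrm H\Delta\rangle\ge\kappa r^2 .
\end{equation}
The identity holds for an arbitrary $\Delta\in\R^{Nd}$, and its left side is
$\cO(N^{-1}\|\Delta\|^2)$ uniformly in $\Delta$. Thus $\kappa=\cO(1)$.

\heading{Step 2: expand the drift.}
We have $u,u_X=\cO(r)$ and $u_X-u=\cO(r^2)$. Taylor's formula for $\Phi$ gives
\begin{equation}\label{eq:taylor}
 \theta_X-\theta_Y=u+\cO(r^2),\qquad
 u_X-u=v+\cO\Bigl(\frac1N\sum_i\|\Delta^i\|^3\Bigr)=v+\cO(r^3),
\end{equation}
where the last step is Assumption~\ref{as:paths}(iii). Taylor's formula for
$\nabla G$ then gives
\[
 \nabla G(\theta_X)-\nabla G(\theta)
 =A(\theta_X-\theta)+\cO\bigl((r+\delta)^2\bigr)=Au+\cO(r^2+\delta).
\]
Between jumps $r$ is Lipschitz. Wherever it is differentiable, \eqref{eq:odes}
and \eqref{eq:chain} yield
\begin{align*}
 -r\dot r&=\langle\nabla G(\theta_X),u_X\rangle-\langle\nabla G(\theta),u\rangle\\
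 &=\langle\nabla G(\theta_X)-\nabla G(\theta),u_X\rangle
   +\langle\nabla G(\theta),u_X-u\rangle\\
 &=\langle Au,u\rangle+\langle\nabla G(\theta),v\rangle+\cO(r^3+\delta r).
\end{align*}
If $r>0$, apply \eqref{eq:form} and divide by $r$. If $r=0$, then $r$ is at a
minimum, so $\dot r=0$ and the claim holds as well.
\end{proof}

\subsection{The error at a jump}

\begin{lemma}[Jump inequality]\label{lem:jump}
For every $\ell$, we have
$r_{t_\ell}\le r_{t_\ell-}+\eta_\ell\,\cO(r_{t_\ell-}+\sqrt\delta)$.
\end{lemma}

\begin{proof}
Evaluate all states at $t_\ell-$. The matrix $M_X-\Bp$ is
$\mathcal H_{\ell-}$-measurable, and there are at most $L_0$ jumps. By
\eqref{eq:jumps} and Lemma~\ref{lem:tame}(iv), it suffices to prove
$N^{-1/2}\|M_X-\Bp\|_{\HS}=\cO(r+\sqrt\delta)$.

\heading{Step 1: from $M_X$ to $M_Y$.}
Define $P_X:\R^{Nd}\to\mathsf H$ by $P_X\mathbf z=N^{-1/2}\sum_i\D\Phi(X^i)z^i$,
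and $P_Y$ likewise. Both have Hilbert--Schmidt norm at most $\sqrt d\,W$, and
$\|P_X-P_Y\|_{\HS}\le\sqrt d\,Wr$. By \eqref{eq:chain} and \eqref{eq:basic},
\[
 N^{-1/2}\|M_X-M_Y\|_{\HS}=\|P_X^*A_XP_X-P_Y^*A_YP_Y\|_{\HS}=\cO(r).
\]

\heading{Step 2: from $M_Y$ to $\Bp$.}
Since $P_YP_Y^*=\Sigma(\rho_{\bY})$, formula \eqref{eq:chain} also gives
\[
 \Cp-M_Y^2=N\,P_Y^*EP_Y,\qquad E=A\,\Sigma(\mu)A-A_Y\Sigma(\rho_{\bY})A_Y .
\]
Here $E=\cO(\delta)$ by \eqref{eq:basic} and Lemma~\ref{lem:bounds}(iii). We
pass to square roots by the Powers--St{\o}rmer argument. Let $S=\Cp^{1/2}$ and
$S'=|M_Y|$, and let $(e_k)$ be an orthonormal eigenbasis of $S-S'$ with
eigenvalues $\lambda_k$. As $S$ and $S'$ are positive semidefinite,
$|\lambda_k|\le\langle e_k,(S+S')e_k\rangle$. Therefore
\begin{equation}\label{eq:ps}
 \lambda_k^2\le|\langle(S-S')e_k,(S+S')e_k\rangle|
 =|\langle e_k,(\Cp-M_Y^2)e_k\rangle|\le N\|E\|\,\|P_Ye_k\|^2 .
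\end{equation}
Sum over $k$ and use $\Bp-M_Y=(S-S')Q$ with $Q$ orthogonal:
\[
 N^{-1}\|\Bp-M_Y\|_{\HS}^2\le\|E\|\,\|P_Y\|_{\HS}^2=\cO(\delta).
\]
Take square roots and add the bound of Step~1.
\end{proof}

\subsection{Proofs of the tracking theorems}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Lemmas~\ref{lem:flow} and~\ref{lem:jump}, the bound $\eta_\ell\le C_0$ and
\eqref{eq:basic} provide a tame $Z\ge1$ for which \eqref{eq:three} holds almost
surely. The curvature $\kappa$ is bounded, and continuous between jumps, so it
is integrable. Fix an outcome with these properties and put
\[
 I_t=Z\int_0^tr_s\,ds,\qquad
 y_t=Z^{-1-n_t}e^{-I_t}r_t,\qquad n_t=\#\{\ell:t_\ell\le t\}.
\]
The factor $e^{-I_t}$ cancels the quadratic term in \eqref{eq:three}, and the
power of $Z$ cancels the remaining multipliers:
\[
 y_0=0,\qquad \dot y_t\le-\kappa_ty_t+\delta,\qquad
 y_{t_\ell}\le y_{t_\ell-}+\eta_\ell\sqrt\delta .
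\]
The function $b_t=\delta\,\mathfrak C_t+\sqrt\delta\,\mathfrak J_t$ satisfies
these three relations with equality. Both functions are absolutely continuous
between jumps, so $e^{\int_0^t\kappa_s\,ds}(y_t-b_t)$ is nonincreasing. Hence
$y_t\le b_t$, and
\begin{equation}\label{eq:linear}
 e^{-I_t}r_t\le Z^{L_0+1}b_t\qquad(0\le t\le T).
\end{equation}
Multiplying by $Z$ and integrating gives
\[
 1-e^{-I_t}\le Z^{L_0+2}\int_0^tb_s\,ds .
\]
Let $\Lambda=2Z^{L_0+2}$, which is tame. If $\Lambda\int_0^tb_s\,ds\le1$, then
$e^{-I_t}\ge1/2$, and \eqref{eq:linear} gives
$r_t\le2Z^{L_0+1}b_t\le\Lambda b_t$. The last line of \eqref{eq:three} bounds
the objective gap by $Z(2Z^{L_0+1}b_t+\delta)\le\Lambda(b_t+\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the event.}
Let $\beta_q$ be the moment constants of $\Lambda$. Define
\[
 \Omega_p=\bigl\{\Lambda\le(\beta_qN/p)^{1/q}\text{ for every integer }q\ge1\bigr\},
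\]
with the null set of Theorem~\ref{thm:path} removed. By Markov's inequality,
each event $\{\Lambda>(\beta_qN/p)^{1/q}\}$ has probability at most $p$. These
countably many events are totally ordered by inclusion, so their union also has
probability at most $p$. On $\Omega_p$, the choice $q=\lceil1/\varepsilon\rceil$
gives
\begin{equation}\label{eq:Lambda}
 \Lambda\le C_\varepsilon(N/p)^\varepsilon\qquad\text{for every }\varepsilon>0 .
\end{equation}

\heading{Step 2: the horizon.}
Since $N/p\le N^{1+C_p}$, the exponent $\zeta/(2+2C_p)$ in \eqref{eq:Lambda}
gives $\Lambda\le CN^{\zeta/2}$. Since $1+T\le2N^{1/4}$, condition
\eqref{eq:controlled} gives $b_s\le3C_0N^{\upsilon-1/4}$ for $s\le T$. Thus
\[
 \Lambda\int_0^Tb_s\,ds
 \le CN^{\zeta/2}\cdot N^{1/4-\upsilon-\zeta}\cdot3C_0N^{\upsilon-1/4}
 =3CC_0N^{-\zeta/2}\le1
\]
for large $N$. Theorem~\ref{thm:path} and \eqref{eq:Lambda} now give, for all
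$t\le T$ and all $\varepsilon>0$,
\[
 r_t\vee|F(\rho_{\bX_t})-F(\mu_t)|
 \le C_\varepsilon(N/p)^\varepsilon
 \bigl[N^{-1/2}(1+\mathfrak C_t)+N^{-1/4}\mathfrak J_t\bigr],
\]
which implies \eqref{eq:main}.
\end{proof}

\end{document}
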